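# Morse Theory of Phase Boundaries in Exact Diffusion Models, and a Nowhere Continuous Generative Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent space of a diffusion model is cut by a hierarchy of phase boundaries, which have been attributed to singularities of optimal transport. We study them for the probability flow with the exact score and find that they obey different laws, set by the distance function to the data.

For every compactly supported data distribution, the growth rate of the pullback metric assigns a height to each seed. The seeds of height less than $r$ form a manifold diffeomorphic to the $r$-neighborhood of the support. The hierarchy has the persistent homology of the data, and its tree is the single-linkage tree. If balls centered on the data have at least polynomial mass, a jump between exactly two values can only span a diameter of a ball free of data.

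For smooth positive densities on finite disjoint unions of closed manifolds with a nondegenerate distance function, the boundary is a finite union of smooth cells. There is one cell for each critical point, of codimension equal to its index. Along a wall, the two one-sided limits of the generative map are constant and form a locally closest pair of data points.

For infinite unions, regularity can fail completely. In every dimension $d\ge2$, there is a compact set whose uniform distribution has a generative map that is discontinuous at every point, however it is modified on a null set.

## 1 Introduction

A deterministic diffusion sampler sends a Gaussian seed to a data point by solving the probability flow ODE (Song et al., 2021). Experiments show that the pullback metric of this map concentrates on thin ridges in latent space (Lobashev et al., 2025). The paper *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models*, cited below as CR, observed that the ridges form from coarse to fine, and organized them by an ultrametric. We ask which boundaries a given data distribution produces, and what the generator does on either side of them.

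**The transport explanation** CR replaces the flow by a composition of optimal transport maps between truncated marginals and invokes partial regularity (De Philippis & Figalli, 2015). This suggests that singularities should occur, but it does not identify those of the flow itself. The two turn out to differ. An optimal transport map from a Gaussian is always continuous almost everywhere, and the diffusion map need not be continuous anywhere.

**A monotone potential** We work with the flow directly. It is the gradient flow of a potential that decreases, as the noise vanishes, to half the squared distance to the data. This controls the topology of the phases without any regularity of the data. To control the generated values, we compare the mass of a tiny ball with the Gaussian tail of the remaining path length. Their exponents match, so some trajectories in the ball must end at an almost nearest data point.

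**Contributions** All results concern the exact score and compactly supported data.

- We identify the hierarchy of phases with the neighborhoods of the support, and the ultrametric of CR, in the small-noise limit, with single linkage (Theorem 1, Corollary 1).
- Under a polynomial lower mass bound, we show that every boundary point is a discontinuity and that two-valued jumps span empty balls (Theorem 2).
- For nondegenerate finite unions of smooth manifolds, we decompose the boundary into smooth cells and find what a zoom into a wall shows (Theorem 3, Proposition 1).
- We construct uniform distributions whose generative map is nowhere continuous (Theorem 4).

## 2 THEORETICAL ANALYSIS

### 2.1 NOTATION

The data distribution $\mu$ has compact support $K\subset\mathbb R^d$, and $\gamma$ is the standard Gaussian measure. We write $d_K$ for the distance to $K$, $K^r=\{d_K<r\}$, and $\Pi(x)$ for the set of points of $K$ nearest to $x$. Put
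$$\mu_*(\eta)=\inf_{a\in K}\mu(B(a,\eta))>0.$$
A point $c\notin K$ is *critical* if $c\in\operatorname{conv}\Pi(c)$. The set of critical points is $\mathrm{Crit}$. Distinct points $a,b\in K$ *span an empty ball* if the open ball with diameter $[a,b]$ misses $K$.

### 2.2 DIFFUSION GENERATIVE MODELS

Let $X\sim\mu$ and $Z\sim\gamma$ be independent, and let $\rho_t$ be the density of $X+\sqrt t Z$. The probability flow ODE is
$$\frac{dx}{dt}=-\frac12\nabla\log\rho_t(x)=\frac{\nabla u_t(x)}{2t},\qquad u_t(x)=-t\log\int e^{-|x-a|^2/2t}\,d\mu(a).\tag{1}$$
To start it from pure noise, put $\tau=t^{-1/2}$ and $y=\tau x$. Then $dy/d\tau=\mathbb E[X\mid \tau X+Z=y]$. This field is smooth up to $\tau=0$ and takes values in $\operatorname{conv}K$. Its Jacobian is $\tau$ times a posterior covariance, hence positive semidefinite.

Solving from $y=z$ at $\tau=0$ gives diffeomorphisms $z\mapsto x=F_t(z)$ that push $\gamma$ to $\rho_t$ and satisfy
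$$F_t(z)\in\sqrt t\,z+\operatorname{conv}K,\qquad |F_t(z)-F_t(z')|\ge\sqrt t\,|z-z'|.\tag{2}$$
The *generative map* $F=\lim_{t\to0}F_t$ exists almost everywhere and pushes $\gamma$ to $\mu$ (Lemma 2). It is the heat flow map of Kim & Milman (2012). Variance-preserving diffusion and flow matching with independent Gaussian noise give the same map.

By change of variables, the Euclidean pullback metric $G_t=\nabla F_t^\top\nabla F_t$ satisfies
$$t^{-d}e^{|z|^2}\det G_t(z)=\exp\big(2u_t(F_t(z))/t\big).\tag{3}$$

### 2.3 THE PHASES REPRODUCE THE NEIGHBORHOODS OF THE DATA

**Theorem 1.** *Let $\mu$ be any compactly supported probability measure.*

1. *For every seed $z$, the height $h(z)=\lim_{t\to0}d_K(F_t(z))$ exists, and*
$$\lim_{t\to0}t\log\det G_t(z)=h(z)^2.$$
*The function $h$ is upper semicontinuous and vanishes almost everywhere. If $h(z)>0$, every limit point of the trajectory of $z$ is critical.*
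2. *For every $r>0$, the open set $U_r=\{h<r\}$ is $C^\infty$-diffeomorphic to $K^r$. Each component of $U_r$ is sent to the component of $K^r$ in which its trajectories eventually stay.*
3. *There are homotopy equivalences $U_r\simeq K^r$ that commute, up to homotopy, with the inclusions for $r<r'$. In particular, the two filtrations have the same persistent homology.*

We call the components of $U_r$ the *phases at height $r$*. They are separated by the closed set $\Sigma_r=\{h\ge r\}$, and the full *phase boundary* is $\Sigma=\{h>0\}$.

For $a,b\in K$, the single-linkage distance $\ell(a,b)$ is the infimum, over finite chains in $K$ from $a$ to $b$, of the longest step. Let $D_t(a,b)$ be the infimum, over latent paths from $F_t^{-1}(a)$ to $F_t^{-1}(b)$, of the maximum of (3) along the path. This is the barrier of CR (Proposition 3), with latent volume measured by $\gamma$.

**Corollary 1.** *For all $a,b\in K$ and $t,\eta>0$, with $\ell=\ell(a,b)$,*
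$$\frac{\ell^2}{4}\le t\log D_t(a,b)\le\Big(\frac\ell2+\eta\Big)^2+2t\log\frac1{\mu_*(\eta)}.$$
*Hence $t\log D_t(a,b)\to\ell^2/4$. Moreover, in Čech cohomology with compact supports,*
$$\check H_c^{\,d-1-j}(\Sigma_r)\cong\tilde H_j(K^r)\qquad\text{for all }j\text{ and }r>0.$$

Taking $\eta=\ell/4>0$, the barrier exceeds the values of (3) at the two ends by a factor of at least $\mu_*(\ell/4)^2e^{3\ell^2/16t}$. Wider gaps are therefore guaranteed to show at higher noise levels. The last formula says that holes of every dimension force phase boundaries, even when the data are connected.

### 2.4 JUMPS OCCUR ONLY ACROSS EMPTY BALLS

For an open latent ball $B$, let $K_B$ be the support of $F_\#(\gamma|_B)$. The *cluster set*
$$\mathcal C(z)=\bigcap_{\varepsilon>0}K_{B(z,\varepsilon)}$$
consists of the samples generated arbitrarily near $z$. If some version of $F$ is continuous at $z$, then $\mathcal C(z)$ is a single point.

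**Assumption 1.** *There are $c_0,N>0$ with $\mu_*(\eta)\ge c_0\eta^N$ for $0<\eta\le1$.*

**Theorem 2.** *Let $z$ be any seed, and let $c$ be a limit point of its trajectory.*

1. *The set $\mathcal C(z)$ meets $\Pi(c)$. It cannot be split into two nonempty parts at distance greater than $2h(z)$.*
2. *Under Assumption 1,*
$$c\in\operatorname{conv}\big(\mathcal C(z)\cap\Pi(c)\big).$$
*No ball of radius less than $h(z)$ contains $\mathcal C(z)$, so $F$ is discontinuous at every point of $\Sigma$.*
3. *Under Assumption 1, if $\mathcal C(z)=\{a,b\}$ with $a\ne b$, then $a$ and $b$ span an empty ball, and the trajectory of $z$ converges to its center.*

### 2.5 FINITE UNIONS OF MANIFOLDS GIVE SMOOTH BOUNDARIES

We now adopt a smooth form of the union of manifolds hypothesis (Brown et al., 2023).

**Assumption 2.** *$K$ is a finite disjoint union of compact smooth submanifolds without boundary, possibly of different dimensions, with points allowed. The measure $\mu$ has a smooth positive density on each. Every critical point $c$ satisfies:*

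- *(N1) $\Pi(c)=\{a_0,\dots,a_m\}$ is affinely independent, and $c=\sum\lambda_ia_i$ with $\sum\lambda_i=1$ and all $\lambda_i>0$.*
- *(N2) Each $a_i$ is a nondegenerate minimum of $|c-\cdot|^2$ on $K$. It thus extends to a smooth local minimizer $\pi_i(x)$ of $|x-\cdot|^2$. Put $f_i(x)=\frac12|x-\pi_i(x)|^2$.*
- *(N3) The restriction $A$ of the form $\sum\lambda_i\nabla^2f_i(c)$ to $T=\{a_1-a_0,\dots,a_m-a_0\}^\perp$ is nondegenerate.*

The *index* $\iota(c)$ is $m$ plus the number of negative eigenvalues of $A$. These are the usual Morse conditions for a distance function. See Arnal et al. (2023) for their genericity among embeddings of a compact manifold.

**Theorem 3.** *Under Assumption 2, $\mathrm{Crit}$ is finite and every trajectory converges. The latent space is the disjoint union of $U=\{h=0\}$ and the sets $W_c=\{z:F_t(z)\to c\}$, $c\in\mathrm{Crit}$.*

1. *$U$ is open. There is a diffeomorphism from $U$ onto the normal bundle of $K$ that turns $F$ into the bundle projection. Thus $F$ is smooth on $U$, and its discontinuity set is exactly $\Sigma$.*
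2. *Each $W_c$ is an embedded smooth submanifold diffeomorphic to $\mathbb R^{d-\iota(c)}$. All points of $\overline{W_c}\setminus W_c$ have height greater than $d_K(c)$.*
3. *The cells of codimension one, called walls, correspond bijectively to the pairs $\{a_0,a_1\}$ that span an empty ball and locally minimize $|a-b|$ on $K\times K$. Near each point of a wall, $\Sigma$ coincides with the wall. The two one-sided limits of $F$ at that point are $a_0$ and $a_1$.*

The number of cells, their dimensions, their heights and the jumps across walls depend only on the support. The one-sided limits, however, can be approached very slowly.

**Proposition 1.** *Under Assumption 2, let $z$ lie on a wall $W_c$ of height $r$. Let $\nu$ be transversal to the wall, pointing to the side of $a_i$. As $\varepsilon\downarrow0$, there are noise levels $t_\varepsilon$ such that*
$$t_\varepsilon\sim\frac{r^2}{2\log(1/\varepsilon)},\qquad F(z+\varepsilon\nu)=\pi_i\big(F_{t_\varepsilon}(z)\big)+O(t_\varepsilon).$$
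*If $K$ is a hypersurface near $a_i$, then for all $z\in W_c$ with at most one exception,*
$$\limsup_{\varepsilon\downarrow0}\sqrt{\log(1/\varepsilon)}\;|F(z+\varepsilon\nu)-a_i|>0.$$

A zoom into a wall thus replays the denoising trajectory of the wall point, projected onto the data. For hypersurface data in dimension $d\ge2$, the map is not Hölder continuous up to the wall.

### 2.6 ACCUMULATING BOUNDARIES DESTROY CONTINUITY

Even a very narrow gap can carry nearby seeds a long way, because their trajectories slide along it toward a critical point. When such gaps accumulate, continuity is lost.

**Theorem 4.**

1. *If $\mu$ is compactly supported and every connected component of $K$ has $\mu$-measure zero, then*
$$\gamma\{z:\mathcal C(z)\text{ is a single point}\}\le\mu\big(\overline{\mathrm{Crit}}\big).$$
2. *For every $d\ge2$, there is a compact set of positive volume, a disjoint union of spheres, whose uniform distribution satisfies Assumption 1 with $N=d$ and has*
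$$\operatorname{diam}K_B\ge\sqrt2\qquad\text{for every latent ball }B.$$
*Every version of $F$ is then discontinuous at every point. The seeds whose trajectories converge form a meager set, although they have full measure.*

For the same data, the optimal transport map is the gradient of a finite convex function, so it is continuous outside countably many Lipschitz hypersurfaces (Zajíček, 1979). The support in part 2 has empty interior. The example therefore lies outside the setting of De Philippis & Figalli, who consider densities on open sets.

## 3 EXAMPLES

**Finite training sets** For finite $K$, conditions (N2) and (N3) are automatic, with $A=I$, and (N1) holds for almost every configuration. Cells of codimension $k$ then correspond to the $k$-simplices that contain their circumcenter and whose smallest circumscribed ball is empty. Two training points share a wall exactly when they are adjacent in the Gabriel graph (Gabriel & Sokal, 1969), whatever their weights.

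An acute triangle gives three walls and one cell of codimension two. An obtuse triangle gives two disjoint walls and no junction. Optimal transport gives three walls and a junction in both cases.

**Two convex modes** Let $\mu$ be uniform on two disjoint strictly convex bodies. The only critical point is the midpoint of their closest pair. By Theorems 1 and 2, every boundary seed converges to it, and both members of the pair are generated arbitrarily near that seed. This agrees with the observation of Lobashev et al. (2025) that samples from adjacent phases blend near a boundary.

**Circles and ellipses** Let $K=\bigcup_{\varrho\in Q}\varrho\mathcal E$, where $Q\subset[1,2]$ is a Cantor set and $\mathcal E$ is a centered planar ellipse. Suppose that $\mu$ gives no mass to any one ellipse or to the axes. If $\mathcal E$ is a circle and $\mu$ is rotation invariant, $F$ is radial and monotone, hence continuous almost everywhere.

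For every other ellipse, $F$ is *discontinuous* almost everywhere. Indeed, a critical point close to $K$ has at most one nearest point on each of the two ellipses bounding its gap. It is thus the midpoint of points $a\in\varrho\mathcal E$ and $b\in\varrho'\mathcal E$, $\varrho<\varrho'$, at both of which $b-a$ is an outer normal. Strict convexity gives $a/\varrho=b/\varrho'$. Hence $a$ is parallel to the normal at $a$ and lies on an axis. Theorem 4(1) applies with $\mu(\overline{\mathrm{Crit}})=0$.

## 4 RELATED WORK

The closest result is that of Pierret et al. (2026), who study when the cells of finite data are topological balls and observe that their adjacency differs from that of optimal transport. Theorem 1 treats all compactly supported data at all heights, and Theorem 3 identifies the adjacency in general position. Bozorgnia (2026) compares these cells with power diagrams. That the flow map need not be optimal is known (Lavenant & Santambrogio, 2022).

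The link between small-noise denoising and nearest points is also known. Wan et al. (2024) prove convergence of the denoiser to the projection and study convergence of trajectories. For finite data, Baptista et al. (2025) allow limits on Voronoi boundaries, and Biccari et al. (2026) identify the limiting field with a Clarke subgradient. Lemma 1 collects facts of this kind. Alieva et al. (2026) discuss the effect of the cut locus on support recovery.

Critical points of distance functions go back to Grove & Shiohama (1977), and the index is that of Gershkovich & Rubinstein (1997). The autonomous distance flow in data space was studied by Lieutier (2004) and Giesen & John (2008). Theorem 3 is a smooth latent counterpart of the flow complex of the latter. Its proof uses the classical Lyapunov–Perron method in slow–fast coordinates.

## 5 DISCUSSION

For the exact flow, the topology of the phase hierarchy is fixed by the support of the data. Reweighting the modes can change when a boundary shows, but it changes neither the number of phases at a given height nor their topology.

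Two mechanisms can produce the fractal appearance reported in experiments. Near a single smooth wall, the output can keep changing over many orders of magnification. When walls accumulate, the map can lose continuity altogether. The seeds responsible for the second effect may be extremely rare, and we do not estimate their measure.

The theorems do not cover learned vector fields, guidance or distillation. They use the full Euclidean pullback metric, whereas CR measures a perceptual metric on two-dimensional slices.

# A PROOFS FROM SECTION 2

We use the time $s$ given by $t=e^{-2s}$, and write $F^s=F_t$ and $u^s=u_t$. A dot denotes $d/ds$, so (1) reads $\dot x=-\nabla u^s(x)$. Since $u^s$ is nonincreasing in $s$ by Lemma 1,
$$\frac d{ds}u^s(x(s))\le-|\dot x(s)|^2.\tag{4}$$

## A.1 PROOF OF THEOREM 1 AND COROLLARY 1

**Heights** By (4), $2u^s(F^s(z))$ decreases to a limit $h(z)^2$, which is upper semicontinuous as an infimum of continuous functions. The trajectory is bounded for $s\ge0$ by (2), and $2u^s\to d_K^2$ locally uniformly. Together with (3), this gives both limits. Lemma 2 gives $h=0$ almost everywhere.

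Suppose $x(s_n)\to c$ with $s_n\to\infty$. By (4), $\int_{s_n}^{s_n+1}|\dot x|^2\to0$. After moving $s_n$ within this interval, we have
$$x(s_n)\to c,\qquad\nabla u^{s_n}(x(s_n))\to0.\tag{5}$$
Lemma 1(3) gives $c\in\operatorname{conv}\Pi(c)$.

**The diffeomorphism** Choose $l_n$ strictly increasing to $r^2/2$, and put
$$V_n=\{u^n\le l_n\},\qquad Y_n=(F^n)^{-1}(V_n).$$
In each sequence, every set lies in the interior of the next. Their unions are $K^r$ and $U_r$.

Let $\chi_n$ be smooth, equal to $1$ on $(-\infty,l_n]$ and to $0$ on $[l_{n+1},\infty)$. Let $\psi_n$ be the flow of $-\chi_n(u^s)\nabla u^s$ from time $n$ to time $n+1$. This field vanishes outside $V_{n+1}$, because $u^s\ge u^{n+1}$. So $\psi_n$ is a diffeomorphism of $\mathbb R^d$ that preserves each $V_j$ with $j>n$, and each component of $K^r$.

By (4), the cutoff does not affect trajectories starting in $V_n$. Thus $\psi_n\circ F^n=F^{n+1}$ on $Y_n$. The diffeomorphisms
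$$\Psi_n=\psi_0^{-1}\circ\cdots\circ\psi_{n-1}^{-1}\circ F^n$$
therefore satisfy $\Psi_{n+1}=\Psi_n$ on $Y_n$ and $\Psi_n(Y_n)=V_n$. They glue to a diffeomorphism $\Psi:U_r\to K^r$. For $z\in Y_n$, the point $\Psi(z)$ lies in the same component as $F^n(z)$, and the trajectory never leaves that component afterwards.

**Compatibility** Let $\mathcal V_r=\{(x,t):u_t(x)<r^2/2\}$. The maps $(x,t)\mapsto x$ and $(x,t)\mapsto F_t^{-1}(x)$ do not depend on $r$, and send $\mathcal V_r$ onto $K^r$ and $U_r$. In the coordinates $(x,t)$ and $(z,t)$, respectively, each is the projection of an open set whose fibers are intervals. A partition of unity gives a section, and linear interpolation in $t$ retracts $\mathcal V_r$ onto it. Both maps are therefore homotopy equivalences, which proves part 3.

**The corollary** Points $a,b\in K$ lie in the same component of $K^r$ exactly when they are joined by a chain with steps shorter than $2r$. So the infimum of $\max d_K$ over paths from $a$ to $b$ is $\ell/2$. The bounds now follow from (3) and Lemma 1(1). The last formula is Alexander duality for $\Sigma_r\cup\{\infty\}$ in the sphere, whose complement is $U_r$. ∎

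## A.2 PROOF OF THEOREM 2

**Part 1** Apply Lemma 3 at points $x=F_t(z)$ tending to $c$. It gives $\operatorname{dist}(c,K_{B(z,2\varepsilon)})\le d_K(c)$. The nested compact sets $K_{B(z,2\varepsilon)}\cap\Pi(c)$ are thus nonempty, and so is their intersection.

Let $\mathcal C(z)=C_1\cup C_2$ with both parts nonempty, and let $\eta>0$. Choose $S$, and then $\varepsilon$, so that $2u^S\circ F^S<(h(z)+\eta)^2$ on $B=B(z,\varepsilon)$ and $K_{B(z,2\varepsilon)}$ lies within $\eta$ of $\mathcal C(z)$.

By (4) and Lemma 3, for large $s$ the connected set $F^s(B)$ is covered by the open $(h(z)+3\eta)$-neighborhoods of $C_1$ and $C_2$. It meets both, since $B$ contains seeds whose trajectories converge within $\eta$ of each part. Hence $\operatorname{dist}(C_1,C_2)\le2h(z)+6\eta$.

**Part 2** Lemma 1(1) with $\eta=t$ and Assumption 1 give $u_t\le\frac12d_K^2+O(t\log(1/t))$ on bounded sets. Take $x_n=F_{t_n}(z)$ as in (5). Fix a unit vector $e$ and $\varepsilon>0$.

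By (2), $x_n'=x_n+\varepsilon\sqrt{t_n}\,e$ belongs to $F_{t_n}(\bar B(z,\varepsilon))$. Lemma 3, the bound $\nabla^2u_t\preceq I$ and (5) give $a_n\in K_{B(z,2\varepsilon)}$ with
$$\tfrac12|a_n-x_n'|^2\le u_{t_n}(x_n')+o(\sqrt{t_n})\le\tfrac12d_K(x_n)^2+o(\sqrt{t_n}).$$
The left side is at least $\frac12d_K(x_n)^2-\varepsilon\sqrt{t_n}\,e\cdot(a_n-x_n)$. So every limit point $a$ of $(a_n)$ lies in $\Pi(c)$ and satisfies $e\cdot(a-c)\ge0$. Letting $\varepsilon\to0$, we find such a point in $\mathcal C(z)$. Since $e$ is arbitrary, separation gives the asserted inclusion.

Write $c=\sum\lambda_ia_i$ as a convex combination of points of $\mathcal C(z)\cap\Pi(c)$. For any center $p$, we have $\sum\lambda_i|a_i-p|^2=h(z)^2+|p-c|^2$. This gives the bound on the radius.

**Part 3** Part 1 gives $h(z)>0$, so $c\notin K$. By part 2, both $a$ and $b$ are nearest to $c$, and $c\in[a,b]$. So every limit point is the midpoint, and the ball is empty. ∎

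## A.3 PROOF OF THEOREM 3

**Step 1: finiteness** Near a critical point $c$, we have $\frac12d_K^2=\min_if_i$. A nearby critical point $x$ satisfies $\sum w_i\nabla f_i(x)=0$ for a probability vector $w$ carried by the minimizing indices. By (N1), $w$ is close to $\lambda$, so all indices minimize.

Thus $x$ is a critical point of $f_0$ on the manifold $\{f_0=\dots=f_m\}$. The Hessian of this restriction at $c$ is $A$, so $x=c$. The set $\mathrm{Crit}$ is bounded, closed in $\mathbb R^d\setminus K$, and disjoint from a tubular neighborhood of $K$. It is therefore finite. Limit sets of trajectories are connected, so all trajectories of positive height converge. Also, $U=U_r$ for small $r$.

**Step 2: the regular set** Trajectories from $U$ eventually stay in a thin closed tube around $K$. There Lemma 4 gives $\nabla u_t=x-\pi(x)+t\nabla\beta$. With $\sigma=\sqrt t$, $p=\pi(x)$ and $n=(x-p)/\sigma$, equation (1) becomes
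$$\frac{dp}{d\sigma}=\sigma\,\nabla\pi\,\nabla\beta,\qquad\frac{dn}{d\sigma}=(I-\nabla\pi)\nabla\beta,\tag{6}$$
with coefficients evaluated at $x=p+\sigma n$.

This is an ODE on the normal bundle, bounded in the tube and smooth up to $\sigma=0$. So $z\mapsto(p(0),n(0))$ is a local diffeomorphism on $U$. It is injective by uniqueness of solutions and surjective by local existence. Since $F=p(0)$, part 1 follows; discontinuity on $\Sigma$ is Theorem 2(2).

**Step 3: the local stable manifold** Fix $c$ and put $r=d_K(c)$. Take a smooth partition of unity $(\chi_i)_{i=0}^m$ with $\chi_i=1$ near $a_i$. Let $f_{i,t}$ be the potential (1) of the measure $\chi_i\mu$. By Lemma 4, $f_{i,t}\to f_i$ and $\partial_sf_{i,t}\to0$ near $c$, with all spatial derivatives. For $1\le i\le m$, put
$$q_i=f_{0,t}-f_{i,t},\qquad\xi_i=q_i/t,\qquad y=P_T(x-c),$$
where $P_T$ is the orthogonal projection. Then $\dot x=-\sum_jw_j\nabla f_{j,t}$, where $w$ is the probability vector proportional to $(1,e^{\xi_1},\dots,e^{\xi_m})$. Moreover,
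$$t\dot\xi=\nabla q\,\dot x+\partial_sq+2q,\qquad\dot y=P_T\dot x.\tag{7}$$
Since $\nabla f_j(c)=c-a_j$,
$$t\dot\xi_i=(a_i-a_0)\cdot\sum_j(w_j-\lambda_j)a_j+o(1)\tag{8}$$
as $x\to c$ and $t\to0$, uniformly in $w$.

For small $t$, the map $x\mapsto(q,y)$ is a chart on a fixed ball around $c$, and its inverse $X_t$ converges smoothly to $X_0$. Substitute $x=X_t(t\xi,y)$ in (7). The right sides converge, locally with all derivatives, to a field in $(\xi,y)$. This field vanishes at $(\xi^*,0)$, where $w(\xi^*)=\lambda$.

Write $\zeta=\xi-\xi^*$ and $v=(\zeta,y)$. Because $P_T\nabla f_j(c)=0$ for every $j$, the system takes the triangular form
$$t\dot\zeta=E\zeta+E'y+R_1(v,s),\qquad\dot y=-Ay+R_2(v,s).\tag{9}$$
As $s\to\infty$, the remainder satisfies $R(0,s)\to0$ and $\|\nabla_vR\|\le C|v|+o(1)$. All its $v$-derivatives are bounded near $0$, uniformly in large $s$. By (8), $E$ is the product of the Gram matrix of the $a_i-a_0$ and the matrix $(\lambda_i\delta_{ij}-\lambda_i\lambda_j)_{i,j\ge1}$. Both are positive definite, so $E$ has positive eigenvalues.

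Split $T=T_+\oplus T_-$ by the sign of $A$, and let $\theta(s)=e^{2s}/2$. Replace $R$ in (9) by a bounded continuous forcing $(g_1,g_2)$ on $[S,\infty)$. The unique bounded solution with $y_+(S)=p$ is
$$\begin{aligned}
y_+(s)&=e^{-A(s-S)}p+\int_S^se^{-A(s-s')}g_{2,+}(s')\,ds',\\
y_-(s)&=-\int_s^\infty e^{-A(s-s')}g_{2,-}(s')\,ds',\\
\zeta(s)&=-\int_s^\infty e^{-E(\theta(s')-\theta(s))}(E'y+g_1)(s')\,d\theta(s').
\end{aligned}$$
It satisfies $\|v\|_\infty\le C_0(|p|+\|g\|_\infty)$ and $\limsup|v|\le C_0\limsup|g|$, with $C_0\ge1$ independent of $S$.

Choose $\delta$ small and $S$ large, so that $\|\nabla_vR\|\le1/(4C_0)$ and $|R(0,s)|\le\delta/(4C_0)$ for $|v|\le\delta$ and $s\ge S$. For $|p|<\delta/(2C_0)$, substituting $g=R(v,\cdot)$ defines a contraction of the closed $\delta$-ball of bounded continuous paths into its interior. The fixed point is smooth in $p$ by the implicit function theorem. It tends to zero, since $\limsup|v|\le\frac14\limsup|v|$.

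The positions of these solutions at time $S$ form a smooth graph $M_S$ over an open ball of $T_+$. Its dimension is $d-\iota(c)$, and its trajectories converge to $c$.

**Step 4: capture** We claim that, for small $\delta_1$ and all large $S$,
$$x(s)\in B(c,\delta_1)\text{ for all }s\ge S\quad\Longrightarrow\quad x(S)\in M_S.\tag{10}$$
The function $H(\xi)=\sum_i\lambda_i\log(\lambda_i/w_i)$ is nonnegative and coercive, grows at most linearly, and vanishes only at $\xi^*$. Its partial derivatives are $w_i-\lambda_i$. By (8),
$$t\dot H=\Big|\sum_j(w_j-\lambda_j)a_j\Big|^2+o(1).$$
Choose $\epsilon_0>0$ so that $H<\epsilon_0$ implies $|\zeta|<\delta/2$. By affine independence, the square is at least some $2\kappa>0$ on $\{H\ge\epsilon_0\}$. Take $\delta_1$ small and $S$ large enough that the error is below $\kappa$.

If $H\ge\epsilon_0$ at some time $s\ge S$, then $\dot H\ge\kappa e^{2s}$ from then on, so $\liminf tH\ge\kappa/2$. But $tH\le C(|q|+t)\le C'\delta_1+o(1)$, a contradiction for small $\delta_1$. Hence $|\zeta|<\delta/2$ throughout. With $\delta_1<\delta/(2C_0)$, the trajectory is one of the fixed points of Step 3, proving (10).

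**Step 5: the global cell** The annulus $\delta_1/2\le|x-c|\le\delta_1$ misses $K\cup\mathrm{Crit}$. By Lemma 1(3), the speed there is at least some $\eta>0$ at late times. By (4), crossing it lowers the potential by at least $\eta\delta_1/2$.

Given $z\in W_c$, choose a large $S$ and a neighborhood $O$ of $z$ on which
$$|F^S-c|<\delta_1/2,\qquad u^S\circ F^S<(r^2+\eta\delta_1)/2.$$
A seed in $O$ of height at least $r$ cannot cross the annulus after time $S$. By (10),
$$O\cap\Sigma_r=O\cap W_c=O\cap(F^{S'})^{-1}(M_{S'})\qquad\text{for all }S'\ge S.\tag{11}$$
So $W_c$ is a nonempty embedded submanifold. Each of its compact subsets lies in one of the open subsets $(F^{S'})^{-1}(M_{S'})\cong\mathbb R^{d-\iota(c)}$. By the Brown–Stallings theorem (Milnor, 1964), a smooth manifold with this property is diffeomorphic to Euclidean space.

A point of $\overline{W_c}$ has height at least $r$. If its height is exactly $r$, then (11), applied to its own cell, shows that this cell is $W_c$. This proves part 2.

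**Step 6: walls** Index one means $m=1$ and $A\succ0$. If a pair spans an empty ball, its midpoint is critical, and (N1) forces $m=1$. When $m=1$, the Hessian of $\frac12(f_0+f_1)$ at $c$ is $1\oplus A$, because $\nabla^2f_i\nabla f_i=\nabla f_i$. So $A\succ0$ exactly when $(c,a_0,a_1)$ locally minimizes $|x-a|^2+|x-b|^2$. Minimizing in $x$ gives the stated bijection.

For such a $c$ and small $\delta_1$, we have $d_K>r$ on $\{f_0=f_1\}\cap\bar B(c,\delta_1)$, except at $c$. Let $z_n\to z\in W_c$ with $z_n\notin W_c$. Fix a late time after which the trajectory of $z$ stays in $B(c,\delta_1/2)$. By (10), the trajectory of $z_n$ subsequently leaves $B(c,\delta_1)$, at a first time $s_n\to\infty$.

Along a subsequence, the curves $s\mapsto F^{s_n+s}(z_n)$ converge locally uniformly. By (4), the limit lies in $\{d_K\le r\}$. For $s\le0$ it also lies in $\bar B(c,\delta_1)$, so its points other than $c$ have a unique nearest point. At these points it solves $\dot x=\pi_i(x)-x$, by Lemma 1(3). This is straight motion at speed at least $r-\delta_1$. Followed backward from $s=0$, the curve must therefore reach $c$. So it exits along a segment $[c,a_i]$.

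At each point of $(c,a_i]$, the nearest point is unique and nondegenerate. By Lemma 4 and continuous dependence, the trajectories follow this segment into the tube around $K$. Then (4) and (6) give $z_n\in U$ and $F(z_n)\to a_i$.

Thus $\Sigma=W_c$ near $z$, and the only limit values of $F$ from outside the wall are $a_0$ and $a_1$. By continuity on each local side, $F$ has a single limit from that side. Both values occur by Theorem 2(2). ∎

## A.4 PROOF OF PROPOSITION 1

For a wall, $E=r^2$, $\xi^*=0$ and $T_+=T$. Shrinking $\delta$ and taking $S$ large, we may assume $\|\nabla_vR\|\le\omega$, where $\omega\le r^2/4$ and $A\succeq\omega I$. We may also assume that the solution $v$ belonging to $z$ satisfies $|v|\le\delta/(8C_0)$ after time $S$.

Let $v^\varepsilon$ belong to $z+\varepsilon\nu$, and let $\tilde v$ be the solution from $M_S$ with the same $y(S)$. Then $\|\tilde v-v\|_\infty=O(\varepsilon)$. By transversality, $(\Delta\zeta,\Delta y)=v^\varepsilon-\tilde v$ starts with $\Delta y=0$ and $|\Delta\zeta|\asymp\varepsilon$.

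While $|\Delta\zeta|\le\delta/4$ and $|\Delta y|\le t|\Delta\zeta|$, equation (9) gives
$$t\frac d{ds}|\Delta\zeta|\ge\frac{r^2}2|\Delta\zeta|,\qquad\frac d{ds}|\Delta y|\le\omega|\Delta\zeta|<\frac d{ds}\big(t|\Delta\zeta|\big).$$
So the second condition persists until the time $s_\varepsilon$ at which $|\Delta\zeta|=\delta/4$. This time is continuous in $\varepsilon$ and tends to infinity. Put $t_\varepsilon=e^{-2s_\varepsilon}$. Before $s_\varepsilon$,
$$\frac d{d\theta}\log|\Delta\zeta|=r^2+O(|\Delta\zeta|+\varepsilon)+o(1),$$
where $o(1)$ tends to zero as $s\to\infty$, uniformly in $\varepsilon$. Exponential growth gives $\int|\Delta\zeta|\,d\theta=O(1)$. Integration yields $\log(1/\varepsilon)\sim r^2/(2t_\varepsilon)$. Since $x=X_t(t\xi,y)$, the positions of $z$ and $z+\varepsilon\nu$ at time $s_\varepsilon$ differ by $O(t_\varepsilon)$.

At that time $|\xi|\ge\delta/8$ on the perturbed trajectory. By (8), $|\xi|$ then grows at least linearly in $\theta$ until the trajectory leaves $B(c,\delta_1)$. The smaller weight, which is $w_{1-i}$ by Step 6, therefore has time integral $O(t_\varepsilon)$.

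Since $\nabla\pi_i\nabla f_i=0$, we have $\frac d{ds}\pi_i(x)=O(t+w_{1-i})$ in the ball. Along the rest of the segment to $a_i$, the nearest point moves at speed $O(t)$ by Lemma 4. Its total displacement is $O(t_\varepsilon)$, which proves the expansion.

If $K$ is a hypersurface near $a_i$, then $(\pi_i,f_0-f_1)$ is a chart at $c$. Along a wall trajectory, $f_0-f_1=O(t\log(1/t))$. If the upper limit in the statement vanishes, the expansion and the continuity of $t_\varepsilon$ give $F_t(z)=c+o(\sqrt t)$. By (2), at most one seed has this property. ∎

## A.5 PROOF OF THEOREM 4

**Part 1** Suppose a latent ball misses $\Sigma$. By Theorem 1(2), its images lie in one component of $K^r$ for every $r$, hence in one component of $K$. That component would have positive mass. So $\Sigma$ is dense.

Let $h(z)=0$, and take $z_n\in\Sigma$ tending to $z$. Then $h(z_n)\to0$. By Theorems 1(1) and 2(1), $\mathcal C(z_n)$ has a point within $h(z_n)$ of $\mathrm{Crit}$. Any limit of these points lies in $\mathcal C(z)\cap\overline{\mathrm{Crit}}$.

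For each ball $B$ in a countable base, $F\in K_B$ almost everywhere on $B$. So $F(z)\in\mathcal C(z)$ almost everywhere. Almost every seed with a one-point cluster set is therefore sent into $\overline{\mathrm{Crit}}$.

**Part 2: construction** Let $Q\subset[1,2]$ be the Smith–Volterra–Cantor set, obtained by removing at stage $n$ a middle interval of length $4^{-n}$ from each remaining interval. Put $e(\varrho)=e_1$ on gaps of odd stage, $e(\varrho)=e_2$ on gaps of even stage, and $e(\varrho)=0$ elsewhere. Define centers
$$o(\varrho)=\frac12\int_0^\varrho e(\varrho')\,d\varrho'.$$
The equation $|x-o(\varrho)|=\varrho$ has a unique solution $\varrho=g(x)$, and $g$ is $2$-Lipschitz. Let $K=g^{-1}(Q)$, a union of nested spheres, and let $\mu$ be uniform on $K$.

The map $(\varrho,\vartheta)\mapsto o(\varrho)+\varrho\vartheta$ is bi-Lipschitz on $[1,2]\times S^{d-1}$. Each interval remaining at stage $n$ has length at most $2^{-n}$ and meets $Q$ in measure $2^{-n-1}$. Hence $\mu$ has support $K$ and satisfies Assumption 1 with $N=d$.

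Consider a gap $J=(\varrho',\varrho'')$. A point of the shell $g^{-1}(J)$ has exactly one nearest point on each bounding sphere. If it is critical, it lies between these two points, on a line through both centers. Its nearest points are then of the form
$$o(\varrho)\pm\varrho\,e(J),\qquad\varrho\in\{\varrho',\varrho''\}.\tag{12}$$

**Part 2: every latent ball reaches such points** Fix a latent ball $B$. The law of $g\circ F$ on $B$ has no atoms. So there are seeds $z_\pm\in B$ with convergent trajectories, and $\varrho_0\in Q$, such that
$$g(F(z_-))<\varrho_0<g(F(z_+)).$$
There is a sequence of gaps, one of every sufficiently large stage, that lie between these values and converge to $\varrho_0$.

Let $J$ be one of them, with midpoint $\bar\varrho$, and put $r=|J|/4$. Then $d_K\ge r$ on $\{g=\bar\varrho\}$. Choose $S$ with $\max_Ku^S<r^2/2$.

For every large $s$, some $z_s\in[z_-,z_+]$ satisfies $g(F^s(z_s))=\bar\varrho$. By (4), the potential along its trajectory is at least $r^2/2$ on $[S,s]$. During this time the trajectory cannot meet $K$, so it stays in $g^{-1}(J)$. A limit point $z_J\in B$ of the $z_s$ therefore has height at least $r$, and its trajectory stays in the closed shell after time $S$.

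By Theorem 1(1), this trajectory has a critical limit point in the open shell. By Theorem 2(1), $K_B$ contains one of the points (12). Passing to the limit along odd and even stages, $K_B$ contains a point $o(\varrho_0)\pm\varrho_0e_1$ and a point $o(\varrho_0)\pm\varrho_0e_2$. Their distance is $\sqrt2\,\varrho_0\ge\sqrt2$.

Finally, the convergent seeds are covered by the closed sets $\{z:\sup_{s\ge n}|F^s(z)-F^n(z)|\le1/4\}$, $n\in\mathbb N$. If one of them had an interior point, continuity of $F^n$ would give a ball with $\operatorname{diam}K_B<1$. So all of them are nowhere dense. ∎

# B SUPPORTING LEMMAS

**Lemma 1.**

1. *$u_t$ is nondecreasing in $t$. For every $\eta>0$,*
$$\tfrac12d_K^2\le u_t\le\tfrac12(d_K+\eta)^2+t\log\frac1{\mu_*(\eta)}.$$
2. *$\nabla u_t(x)\in x-\operatorname{conv}K$ and $\nabla^2u_t\preceq I$.*
3. *If $x_n\to x$ and $t_n\to0$, every limit point of $\nabla u_{t_n}(x_n)$ lies in $x-\operatorname{conv}\Pi(x)$.*

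*Proof.* The number $e^{-u_t(x)}$ is the power mean of order $1/t$ of $a\mapsto e^{-|x-a|^2/2}$. It increases with the order and is at most the maximum. The upper bound on $u_t$ follows by integrating only over $B(a,\eta)$, with $a\in\Pi(x)$.

Let $\mu_{x,t}$ be the posterior, proportional to $e^{-|x-a|^2/2t}\mu(da)$. Then $\nabla u_t=x-\int a\,d\mu_{x,t}$ and $\nabla^2u_t=I-\operatorname{Cov}(\mu_{x,t})/t$.

Outside any neighborhood of $\Pi(x)$ in $K$, part 1 gives $\frac12|x_n-a|^2\ge u_{t_n}(x_n)+\kappa$ for some $\kappa>0$ and all large $n$. The posterior mass there is at most $e^{-\kappa/t_n}$, which proves part 3. ∎

**Lemma 2.** *$F=\lim F_t$ exists almost everywhere and has law $\mu$. For all $t,L>0$,*
$$\gamma\big(|F-F_t|\ge L\sqrt t\big)\le C_d(1+L)^de^{-L^2/2}.$$

*Proof.* In the variable $\sigma=\sqrt t$, the velocity is $\mathbb E[Z\mid X+\sigma Z=x]$. Let $\Lambda$ be the length of the trajectory below noise level $t$. Then $\Lambda/\sqrt t$ is the average speed over $\sigma\in(0,\sqrt t)$. Jensen's inequality, applied to this average and to the conditional expectation, gives
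$$\int e^{L\Lambda/\sqrt t}\,d\gamma\le\mathbb Ee^{L|Z|}\le C_d(1+L)^de^{L^2/2}.$$
So $\Lambda<\infty$ almost everywhere, and Markov's inequality gives the bound. The law of $F$ is the weak limit of $\rho_t$. ∎

**Lemma 3.** *For every $z$ and $\varepsilon>0$, there is $C$ such that, for all small $t$ and all $x\in F_t(\bar B(z,\varepsilon))$,*
$$\operatorname{dist}\big(x,K_{B(z,2\varepsilon)}\big)^2\le2u_t(x)+Ct\log(1/t).$$

*Proof.* By (2), these points $x$ stay in a bounded set. There $u_t$ is bounded and Lipschitz, uniformly for $t\le1$. Since $\rho_t=(2\pi t)^{-d/2}e^{-u_t/t}$, the set $Y=F_t^{-1}(B(x,t))$ satisfies
$$\gamma(Y)\ge c_1t^{d/2}e^{-u_t(x)/t}$$
for some $c_1>0$. By (2), $Y\subset B(z,2\varepsilon)$ when $\sqrt t<\varepsilon$.

Take $L^2=2u_t(x)/t+(2d+2)\log(1/t)$. Then $(1+L)^d=O(t^{-d/2})$, so the bound of Lemma 2 is $O(t^{d/2+1}e^{-u_t(x)/t})$. For small $t$, this is less than $\gamma(Y)$.

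Hence $|F-x|\le L\sqrt t+t$ on a subset of $Y$ of positive measure. Almost every seed of this subset is sent into $K_{B(z,2\varepsilon)}$. Squaring gives the claim. ∎

**Lemma 4** (Laplace's method). *Let $K$ be a finite union of manifolds as in Assumption 2, and let $\mu'$ have a smooth nonnegative density on $K$. Suppose that $a_*$ is the only minimizer of $|x_*-\cdot|^2$ on $\operatorname{supp}\mu'$, that it is nondegenerate, and that the density is positive there. Let $k$ be the dimension of $K$ at $a_*$. Then, for $x$ near $x_*$,*
$$-t\log\int e^{-|x-a|^2/2t}\,d\mu'(a)=f(x)+\frac k2\,t\log\frac1t+t\,\beta(x,\sqrt t),$$
*with $\beta$ smooth up to $\sqrt t=0$. Here $f(x)=\frac12|x-\pi(x)|^2$ for the smooth local minimizer $\pi(x)$. Moreover, $\nabla f=x-\pi(x)$ and $\nabla\pi\,\nabla f=0$.*

*Proof.* The implicit function theorem gives $\pi$ and shows that it is locally constant along normal lines. This yields the last two identities.

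By the Morse lemma with parameters, $e^{f(x)/t}$ times the integral equals $\int_{\mathbb R^k}e^{-|p|^2/2t}J(x,p)\,dp$ plus a remainder. Here $J$ is smooth, compactly supported in $p$, and positive at $p=0$. The remainder and all its derivatives are $O(e^{-\kappa/t})$ for some $\kappa>0$. Substituting $p=\sqrt t\,p'$, the sum is $t^{k/2}$ times a smooth positive function of $(x,\sqrt t)$. Taking logarithms completes the proof. ∎
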